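# THE CLOSED-LOOP COST OF A MISPLACED SWITCHING SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a discounted optimal control loop loses when its switching surfaces are misplaced by $\varepsilon$. The Lipschitz argument gives a loss linear in $\varepsilon$. The known quadratic bound assumes that the loop does not concentrate near the surfaces, although deterministic loops often do. We remove that assumption and find the exact worst case. For smooth dynamics with time step $h$ and a semiconcave value function, the mean cost gap is of order $(\varepsilon/h)^\alpha$ with $\alpha=2(\rho+\lambda)/(\rho+2\lambda)$, where $\rho$ is the discount rate and $\lambda$ the fastest open-loop contraction rate. The upper bound assumes nothing about the switching set, and three-dimensional control-affine systems attain it. If the cost of the wrong input grows linearly away from the surfaces, the exact order is $\varepsilon^\alpha$, uniformly in the step, the number of surfaces and their cost slopes. The slopes drop out because the optimal loop spends little time near expensive surfaces. As a consequence, allocating expert queries by cost slope can be worse in closed loop than margin sampling by an unbounded factor.

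## 1 INTRODUCTION

A feedback law with finitely many input levels is described by the surfaces on which it switches. A law learned from an expert has these surfaces slightly out of place, and so, in effect, does an exact law fed with an inexact state. Anonymous (2026) shows that under a uniform state distribution the resulting loss is the squared surface error weighted by the cost slope, and allocates expert queries accordingly. Passing from that loss to the closed loop costs a concentrability coefficient, which is left uncontrolled. This paper asks what a surface error costs in the closed loop itself.

Consider a relay that holds a state at a set point. Every trajectory runs into the switching surface and stays there, so the concentrability coefficient diverges as the step shrinks. Yet moving the surface by $\varepsilon$ costs only $\varepsilon^2$, since the two inputs are almost equally good near it. The surface that separates two routes to the target behaves in the opposite way. A wrong input there is expensive, but trajectories leave at once, and the cost is again $\varepsilon^2$.

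We show that optimality forces this compensation. An expensive decision close to a trajectory creates a corner of the value function close to its initial state, and few initial states lie close to corners. Discounting and contraction both weaken the trace that a late decision leaves at the start, and their balance sets the exponent.

- **Upper bounds** (Section 4). Every policy that is optimal up to a state error $\varepsilon$ has a mean cost gap $O((\varepsilon/h)^\alpha)$ with $\alpha>1$. No margin, concentrability or stability condition is needed. Under cost growth at the surfaces the bound is $O(\varepsilon^\alpha)$.
- **Lower bounds** (Section 4). Both orders are attained for all $\rho,\lambda>0$. In particular, the quadratic law fails in the worst case.
- **Allocation** (Sections 4 and 5). The slope-weighted occupation of the switching set is bounded a priori. Two surfaces whose slopes differ by a factor $h^{-2}$ can be equally costly to misplace.

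## 2 Problem Statement

**Control problem.** Fix a step $0<h\le1$, a discount $\gamma=e^{-\rho h}$ with $\rho>0$, and a finite input set. The state follows $x_{k+1}=\Phi_{u_k}(x_k)$ in $\mathbb R^n$ at cost $\sum_k\gamma^kh\,\ell(x_k,u_k)$. With $V$ the optimal cost, the action values and the advantage are
$$Q(x,u)=h\ell(x,u)+\gamma V(\Phi_u(x)),\qquad A(x,u)=Q(x,u)-V(x)\ge0 .$$
An input is optimal at $x$ if its advantage vanishes there. We fix an optimal policy $\pi^*$.

**Policies and error measures.** A policy has *resolution* $\varepsilon$ if each input $u_k$ it applies is optimal at some state within distance $\varepsilon$ of $x_k$. It may be randomised or depend on the past. This covers misplaced surfaces, nearest-neighbour classifiers and adversarial measurement errors.

Along any trajectory the advantages telescope (Kakade & Langford, 2002),
$$S_m:=\sum_{k<m}\gamma^kA(x_k,u_k)=\sum_{k<m}\gamma^kh\,\ell(x_k,u_k)+\gamma^mV(x_m)-V(x_0).\tag{1}$$
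For $x_0\sim\nu$ the closed-loop cost gap is therefore $R=\mathbb E S_\infty$. The part incurred before time $T$ is $R_T=\mathbb ES_{\lceil T/h\rceil}$. The cost-sensitive loss of a stationary policy is $L=\mathbb E_{x\sim\nu}A(x,\pi(x))$.

**Assumptions.** Fix $\lambda>0$, $K\ge1$ and $p\in(1,2]$. Call a function $F$ *$K$-regular* if it is $K$-Lipschitz and semiconcave of order $p$ (Cannarsa & Sinestrari, 2004), that is, for all $x,x'$ and $\theta\in[0,1]$,
$$\theta F(x)+(1-\theta)F(x')-F(\theta x+(1-\theta)x')\le K\theta(1-\theta)|x-x'|^p.\tag{2}$$

- (A1) (*Dynamics.*) Each $\Phi_u$ is a $C^2$ diffeomorphism with $\|D\Phi_u\|\le e^{Kh}$ and $\|D^2\Phi_u\|\le Kh$. Every composition of $k$ of these maps has an inverse with Lipschitz constant at most $Ke^{\lambda kh}$.
- (A2) (*Costs.*) $|\ell|\le K$, and $V$ and every $\ell(\cdot,u)$ are $K$-regular.
- (A3) (*Initial states.*) $\nu$ has a density bounded by $K$ and supported in a ball of radius $K$.

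The main case is $p=2$, ordinary semiconcavity, which allows $\nabla V$ to jump. Regularity of $V$ follows from that of the data if $\|D\Phi_u\|\le e^{\mu h}$ with $0<\mu<\rho/p$ (Appendix A). For smooth data, some $p>1$ is thus available whenever $\rho>\mu$, the usual condition for $V$ to be Lipschitz.

The constants $c,C,C_0,\dots>0$, and those implicit in $\asymp$, depend only on $n,K,\rho,\lambda,p$. They never depend on $h$ or on the number of inputs.

## 3 Replaying the Closed Loop

**Corners of the value function.** We measure the corner of $V$ near $x$ at scale $r$ by
$$\beta_r(x)=\max_{|e|\le r}\big[\,2V(x)-V(x+e)-V(x-e)\,\big]\ge0 .$$
It is of order $r$ at a jump of $\nabla V$ and at most of order $r^2$ where $V$ is smooth.

**Lemma 1** (Corners are rare, and costly errors need one)**.** *Assume (A1)–(A3).*

*(i) $\mathbb E_{x\sim\nu}\,\beta_r(x)\le Cr^p$ for all $r>0$.*

*(ii) If $u$ is optimal at a state within $\varepsilon$ of $x$, then $A(x,u)\le C\varepsilon$, and for all $r\ge2\varepsilon$,*
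$$A(x,u)\le\frac{2\varepsilon}{r}\,\beta_r(x)+C\varepsilon r^{p-1}.$$

**Replay.** Part (i) concerns the initial state, while part (ii) is needed at later states, whose distribution is unknown. To connect them we freeze the inputs the policy has applied, perturb the state at step $m$, and run the same inputs backward and forward from there. The policy is never evaluated at a perturbed state, so its discontinuities play no part.

Write $\bar A_r(x,u)$ for the average of $A(\cdot,u)$ over the ball $B(x,r)$.

**Lemma 2** (Replay inequality)**.** *Assume (A1) and (A2). There is $C_0$ such that along every trajectory, for all $r>0$ and $0\le m\le m'\le m+2/h$,*
$$\gamma^m\beta_r(x_m)\le2S_m+Z_m,\tag{3}$$
$$\sum_{m\le k<m'}\gamma^k\bar A_r(x_k,u_k)\le C\min\big\{S_{m'}+Z_m,\;S_{m'}-S_m+\gamma^mr\big\},\tag{4}$$
*where $Z_m=\beta_{\bar r}(x_0)+\bar r^{\,p}$ and $\bar r=C_0\,re^{\lambda mh}$.*

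By (3), a trajectory can reach a corner only if it started near one or has already paid for it. By Lemma 1(ii), it pays much only near corners. The loss therefore bounds its own growth, and a Gronwall argument takes the place of concentrability.

## 4 Closed-Loop Rates and Allocation

All rates are expressed through
$$\alpha=\frac{p(\rho+\lambda)}{\rho+p\lambda}\in(1,p),$$
the harmonic mean of $p$ and $1$ with weights $\rho$ and $\lambda$. Proofs are in Appendices A and B.

**Theorem 3** (Any switching set)**.** *Under (A1)–(A3), every policy of resolution $\varepsilon$ satisfies, with $v=\min\{1,\varepsilon/h\}$,*
$$R\le Cv^\alpha,\qquad R_T\le Cv^pe^{p\lambda T}\quad\text{for all }T>0.\tag{5}$$

The Lipschitz argument gives only $R\le Cv$. Theorem 3 improves the order while allowing junctions, ties on open sets, vanishing slopes and infinitely many surfaces.

The factor $1/h$ disappears under a condition modelled on the boundary-fragment and cost-growth assumptions of Anonymous (2026).

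- (A4) (*Cost growth.*) In suitable orthonormal coordinates $(z,y)$, each of finitely many surfaces $\Sigma_i$ is the graph of a $K$-Lipschitz function $f_i$ over a box $D_i$ with sides at least $1/K$. The tubes $U_i(d)=\{z\in D_i,\ |y-f_i(z)|\le d\}$ are disjoint for $d=1/K$. In $U_i(1/K)$, $\pi^*$ equals $a_i$ below $\Sigma_i$ and $b_i$ on and above it. At vertical distance $d$, the advantage of the other of these two inputs lies in $[\omega_i(d),\kappa\,\omega_i(d)]$, where $\kappa\ge1$ and $\omega_i(d)/d$ is nonnegative and nondecreasing.

Linear growth with cost slope $g_i$ is the case $\omega_i(d)=g_id$. The surfaces need not exhaust the switching set. For $\varepsilon<1/K$, an *$\varepsilon$-displacement* is a policy that chooses between $a_i$ and $b_i$ in any way on each $U_i(\varepsilon)$ and follows $\pi^*$ elsewhere.

**Theorem 4** (Surfaces with cost growth)**.** *Under (A1)–(A4), every $\varepsilon$-displacement satisfies (5) with $v=\min\{1,\kappa\varepsilon\}$.*

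Neither the slopes nor the number of surfaces enter the bound. If the advantage has slope of order one but saturates at order $h$, as it can at a jump of $\nabla V$, then $\kappa$ is at least of order $1/h$ and Theorem 3 is the relevant bound.

**Theorem 5** (Both orders are exact)**.** *Let $n=3$, $\rho,\lambda>0$ and $p\in(1,2]$. There are $K,h_0,c>0$ such that the following holds for all $h\le h_0$.*

*(i) For every $0<\varepsilon\le h$, some problem satisfying (A1)–(A3) has a stationary policy of resolution $\varepsilon$ with $R\ge c(\varepsilon/h)^\alpha$.*

*(ii) For every $0<\varepsilon<1/K$, some problem satisfying (A1)–(A4), with one surface $\Sigma_1$, linear growth and $\kappa\le K$, has an $\varepsilon$-displacement with $R\ge c\varepsilon^\alpha$.*

*The problems are control-affine with a scalar input on a uniform grid, and their data are smooth when $p=2$. Two input levels suffice if $\varepsilon\ge h^2$ in (i) and if $\varepsilon\ge h$ in (ii).*

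Frozen extra coordinates extend the theorem to all $n\ge3$. For $p=2$ and $\rho=\lambda$ the exact exponent is $4/3$, and faster open-loop contraction lowers it. At $\varepsilon=h$, part (i) gives a smooth two-input problem whose mean cost gap stays of order one while the state error and the step tend to zero together.

**Label complexity.** Suppose the trajectories from $\nu$ stay in a bounded box. The nearest-neighbour rule on a grid of $N$ labels then has $R=O((N^{-1/n}/h)^\alpha)$, whatever the switching set. Under (A4), the bisection learner of Anonymous (2026, Theorem 3(ii)) locates the surfaces to a common precision $\varepsilon$ with $O(\varepsilon^{-(n-1)}\log(1/\varepsilon))$ labels. Its gap is therefore $O((\log N/N)^{\alpha/(n-1)})$, uniformly in $h$ for bounded $\kappa$.

**Corollary 6** (The optimal loop avoids expensive surfaces)**.** *Assume (A1)–(A4), and let $\mu_T(U)=\mathbb E\sum_{kh<T}\gamma^k\mathbf 1[x_k\in U]$ along the loop of $\pi^*$. For $0<d\le1/(16K)$,*
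$$\sum_i\omega_i(d)\,\mu_T(U_i(d))\le Cd^pe^{p\lambda T}.$$

For $p=2$ and linear growth this reads $\sum_ig_i\,\mu_T(U_i(d))/d\le Ce^{2\lambda T}$. Under continuity assumptions, Anonymous (2026, Proposition 8) identifies slope times occupation density as the closed-loop weight of a surface. Corollary 6 bounds the total of these weights over any fixed horizon, however large the slopes are.

## 5 Examples

**Slope weighting can lose an unbounded factor.** Let $n\ge2$ and $x=(z,y)$, with $z$ frozen and $y$ taken modulo $2$. Set
$$y_{k+1}=y_k+hu_k,\qquad u_k=\pm1,\qquad \ell=\operatorname{dist}(y,2\mathbb Z)^2 ,$$
and let $\nu$ be uniform on $[0,1]^{n-1}\times[-1,1]$. The switching surfaces are $\Sigma_1=\{y=0\}$ and $\Sigma_2=\{y=1\}$.

**Proposition 7** (The slope cancels)**.** *Let $1/h$ be a sufficiently large integer. Within distance $h$ of the surfaces, the cost slopes are $g_1=4\gamma h^2$ and $g_2\asymp1$. If the surfaces are moved by $e_1(z)$ and $e_2(z)$ with $|e_i|<h/2$, then*
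$$L\asymp h^2\|e_1\|_2^2+\|e_2\|_2^2,\qquad R\asymp\|e_1\|_2^2+\|e_2\|_2^2 .$$

Consider a learner that achieves $\|e_i\|_2\asymp N_i^{-1/(n-1)}$ from $N_i$ labels on $\Sigma_i$, at budgets large enough for the proposition to apply. Margin sampling splits the budget equally and has $R\asymp N^{-2/(n-1)}$. The allocation $N_i\propto g_i^{(n-1)/(n+1)}$, which is optimal for $L$ (Anonymous, 2026), has
$$R\asymp h^{-4/(n+1)}N^{-2/(n-1)}.$$
It starves the surface on which the loop settles.

**A late decision attains the exponent.** The systems behind Theorem 5 first steer a coordinate $y$ toward zero. They then let it contract without control for a time $s$, and finally face a decision that depends on $y$.

For $p=2$, keeping clear of that decision earns at most order $e^{-(\rho+\lambda)s}$ per unit of offset in $y$, against a quadratic price. The optimal offset is at most of that order, and it shrinks to $e^{-(\rho+2\lambda)s}$ during the wait. When this equals $\varepsilon$, every trajectory arrives within the misplaced strip. Each then loses $\varepsilon e^{-\rho s}=\varepsilon^\alpha$. Appendix B gives the proof.

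## 6 Related Work

**Learning switching surfaces.** Anonymous (2026) is the closest work and supplies the setting, the cost slope and the allocation problem. Its closed-loop statements need a bounded concentrability coefficient or uniformly convergent occupation densities. Pokou (2026) relates the geometric error of a decision boundary to policy disagreement under a given state distribution. We bound the cost under the distribution that the faulty policy itself generates.

**Fast rates for approximate policies.** Linear loss bounds go back to Bertsekas (1975) and Singh & Yee (1994). Superlinear bounds follow from action-gap or margin conditions together with control of the visited distribution (Farahmand, 2011; Hu et al., 2021; Wang et al., 2026; Kolomeytsev, 2026). They also follow from linear-quadratic structure (Mania et al., 2019) or from stability and curvature conditions (Duan & Wainwright, 2024). These works treat value or model errors and allow noise. For state errors in deterministic systems, Theorem 3 needs none of these conditions, and Corollary 6 derives a margin-type condition from optimality. We know of no earlier appearance of the exponent $\alpha$.

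**Measurement errors.** That small errors can trap a discontinuous feedback is an old observation (Hermes, 1967). So is the remedy of sampling slowly relative to the error (Sontag, 1999; Clarke et al., 2000). Those results concern stabilisation. Theorems 3 and 5(i) give the exact order of the mean cost in terms of $\varepsilon/h$.

**Sensitivity relations.** Comparing trajectories under frozen inputs is the standard proof of semiconcavity (Cannarsa & Sinestrari, 2004). Regularity of $V$ is known to propagate forward along optimal trajectories (Cannarsa & Frankowska, 2014; Cannarsa et al., 2015). Lemma 2 is a finite-scale form of that principle for arbitrary trajectories, with the accumulated loss as its error term.

## 7 Conclusion

A misplaced switching set costs less in closed loop than the linear bound allows and, in the worst case, more than the squared surface error. The exact exponent is fixed by the discount rate, the open-loop contraction rate and the order of semiconcavity. The cost slope alone does not determine where precision matters.

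*Limitations.* The dynamics are deterministic and smooth, which excludes reflecting walls. Regularity of $V$ can fail for weakly discounted unstable systems, and we have not verified it for the benchmarks of Anonymous (2026). The lower bounds are worst cases over a class, with a problem that depends on $\varepsilon$. They concern policies of a given precision, so they do not exclude better rates in $N$ for learners that follow the closed loop.

## REFERENCES

Anonymous. Cost-aware active learning of optimal control policies on the switching set. Submitted to ICLR 2027, 2026.

D. P. Bertsekas. Convergence of discretization procedures in dynamic programming. *IEEE Transactions on Automatic Control*, 20(3):415–419, 1975.

P. Cannarsa and H. Frankowska. From pointwise to local regularity for solutions of Hamilton–Jacobi equations. *Calculus of Variations and Partial Differential Equations*, 49:1061–1074, 2014.

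P. Cannarsa, H. Frankowska, and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM Journal on Control and Optimization*, 53(6):3642–3672, 2015.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

F. H. Clarke, Yu. S. Ledyaev, L. Rifford, and R. J. Stern. Feedback stabilization and Lyapunov functions. *SIAM Journal on Control and Optimization*, 39(1):25–48, 2000.

Y. Duan and M. J. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. In *NeurIPS*, 2024.

A. Farahmand. Action-gap phenomenon in reinforcement learning. In *NeurIPS*, 2011.

H. Hermes. Discontinuous vector fields and feedback control. In *Differential Equations and Dynamical Systems*. Academic Press, 1967.

Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. In *COLT*, 2021.

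S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Y. Kolomeytsev. A convergence framework for deep V-learning: Error propagation and sharp action-gap bounds. arXiv:2609.18782, 2026.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. In *NeurIPS*, 2019.

F. Pokou. A geometric theory of decision boundaries in structured Markov decision processes. arXiv:2609.18610, 2026.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

E. D. Sontag. Clocks and insensitivity to small measurement errors. *ESAIM: Control, Optimisation and Calculus of Variations*, 4:537–557, 1999.

S. Wang, J. Blanchet, and P. Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.

## A PROOFS

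Since $|\ell|\le K$, we have $|V|\le C$ and $R_T\le R\le C$. We use $\min\{r,r^2\}\le r^p$ throughout. By (2) with $\theta=1/2$, a $K$-regular $F$ satisfies, for any three points,
$$F(x^+)+F(x^-)-2F(x)\le\tfrac K2|x^+-x^-|^p+K|x^++x^--2x|.\tag{6}$$

**Regularity of $V$ from the data.** Suppose $\|D\Phi_u\|\le e^{\mu h}$ with $0<\mu<\rho/p$, and let constants in this paragraph depend on $\mu$. By the chain rule, a $k$-step map $\Psi$ has $\|D\Psi\|\le e^{\mu kh}$ and $\|D^2\Psi\|\le Ce^{2\mu kh}$. By interpolation, $D\Psi$ is $(p-1)$-Hölder with constant $Ce^{p\mu kh}$. Hence $\ell(\Psi(\cdot),u)$ is $Ce^{p\mu kh}$-regular. Summing with weights $\gamma^kh$ shows that the cost of each input sequence is $C$-regular in the initial state. This property passes to the infimum $V$.

**Proof of Lemma 1.** Write $\psi_x(e)=2V(x)-V(x+e)-V(x-e)$.

(i). For $r\ge1$ use $\beta_r\le2Kr$. Let $r<1$. By (6),
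$$\psi_x(e)\ge-C|e|^p,\qquad 2\psi_x(e)\le\psi_x(e+e')+\psi_x(e-e')+C|e'|^p .$$
For $|e|\le r$, average the second inequality over $|e'|\le r$. The first allows us to enlarge $B(e,r)$ to $B(0,2r)$, so
$$0\le\beta_r(x)\le2^n\operatorname*{avg}_{|e|\le2r}\psi_x(e)+Cr^p .$$
Take a fixed smooth, compactly supported $\chi\ge0$ with $\chi\ge K$ on the ball of (A3). Then $\mathbb E\beta_r\le\int\chi\beta_r$, and
$$\int\chi(x)\psi_x(e)\,dx=\int V(x)\,[2\chi(x)-\chi(x+e)-\chi(x-e)]\,dx\le C|e|^2 .$$
This proves (i).

(ii). Let $A(x+e,u)=0$ with $|e|\le\varepsilon$. The first bound holds because $A(\cdot,u)$ is $C$-Lipschitz. By (6) and (A1),
$$Q(x,u)+Q(x+2e,u)\le2Q(x+e,u)+C\varepsilon^p .$$
Since $Q\ge V$ with equality at $x+e$,
$$A(x,u)\le2V(x+e)-V(x+2e)-V(x)+C\varepsilon^p\le\psi_x(2e)+C\varepsilon^p .$$
The last step is (2) applied to $x=\frac23(x+e)+\frac13(x-2e)$.

Put $\theta=2\varepsilon/r$ and $e'=2e/\theta$, so that $|e'|\le r$. By (2),
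$$V(x\pm2e)\ge\theta V(x\pm e')+(1-\theta)V(x)-K\theta r^p .$$
Hence $\psi_x(2e)\le\theta\beta_r(x)+2K\theta r^p$. Finally, $\varepsilon^p\le\varepsilon r^{p-1}$. □

**Proof of Lemma 2.** For $|e|\le r$, let $(x_k^e)$ be the trajectory with the same inputs and $x_m^e=x_m+e$. Put $r_k=Kre^{\lambda(m-k)h}$ for $k\le m$ and $r_k=e^{2K}r$ for $m<k\le m'$. By (A1), $|x_k^{\pm e}-x_k|\le r_k$.

Let $w_k=x_k^e+x_k^{-e}-2x_k$. Then $w_m=0$, and Taylor's formula gives
$$|w_{k+1}-D\Phi_{u_k}(x_k)w_k|\le Khr_k^2 .$$
Solving backward from $m$ with the bound on inverses, we get for $k\le m$
$$|w_k|\le\sum_{j=k}^{m-1}Ke^{\lambda(j+1-k)h}\,Khr_j^2\le Cr_k^2\sum_{j\ge k}he^{-\lambda(j-k)h}\le Cr_k^2 .$$
Solving forward over at most $2/h$ steps gives the same bound for $m<k\le m'$. Since also $|w_k|\le2r_k$, we have $|w_k|\le Cr_k^p$.

Write $\Delta_kF=F(x_k^e)+F(x_k^{-e})-2F(x_k)$. By (6), both $\Delta_k\ell(\cdot,u_k)$ and $\Delta_kV$ are at most $Cr_k^p$. Moreover,
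$$\sum_{k<m'}hr_k^p\le Cr_0^p,\qquad -\Delta_0V\le\beta_{r_0}(x_0)+K|w_0| .$$
Add (1) for the two perturbed trajectories and subtract it twice for the original one. This gives
$$\sum_{k<m'}\gamma^k\big[A(x_k^e,u_k)+A(x_k^{-e},u_k)\big]-\gamma^{m'}\Delta_{m'}V\le2S_{m'}+\beta_{r_0}(x_0)+Cr_0^p.\tag{7}$$
For $m'=m$ we have $-\Delta_mV=\psi_{x_m}(e)$. Dropping the nonnegative sum and maximising over $e$ proves (3).

For (4), let $W(e)=\sum_{m\le k<m'}\gamma^kA(x_k^e,u_k)$. From (7) and $\Delta_{m'}V\le Cr^p$,
$$W(e)\le2S_{m'}+\beta_{r_0}(x_0)+Cr_0^p .$$
Telescoping only from $m$ to $m'$ and using the Lipschitz bounds gives
$$W(e)\le S_{m'}-S_m+C\gamma^mr .$$
For $m\le k<m'$, the diffeomorphism $e\mapsto x_k^e$ and its inverse are $C_1$-Lipschitz. The image of $B(0,r)$ thus contains $B(x_k,r/C_1)$, and the Jacobian is at most $C_1^n$. Since $A\ge0$,
$$\operatorname*{avg}_{|e|\le r}A(x_k^e,u_k)\ge C_1^{-2n}\bar A_{r/C_1}(x_k,u_k).$$
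Average both bounds on $W$, replace $r$ by $C_1r$, and take $C_0$ large. □

By Lemma 1(i), the term $Z_m$ satisfies
$$\mathbb EZ_m\le Cr^pe^{p\lambda mh}.\tag{8}$$

**Proof of Theorem 3.** We may assume $v=\varepsilon/h<1$. Take $r=\Lambda v$ with $\Lambda=\max\{2,4/\lambda\}$, so that $r\ge2\varepsilon$. Lemma 1(ii) and (3) give
$$S_{k+1}-S_k\le\frac{2h}{\Lambda}(2S_k+Z_k)+Chv^p .$$
By (8), $\mathbb ES_{k+1}\le e^{\lambda h}\,\mathbb ES_k+Chv^pe^{p\lambda kh}$. Since $S_0=0$ and $p>1$,
$$\mathbb ES_m\le Cv^p\sum_{k<m}he^{\lambda(m-k)h}e^{p\lambda kh}\le Cv^pe^{p\lambda mh}.$$
This is the bound on $R_T$. Every later advantage is at most $C\varepsilon=Chv$, so
$$R\le Cv^pe^{p\lambda T}+Cve^{-\rho T}.\tag{9}$$
Choose $T$ with $e^{-(\rho+p\lambda)T}=v^{p-1}$. Both terms are then $Cv^\alpha$. □

**Proof of Theorem 4.** We first show that for $r\le1/(2K)$,
$$\bar A_r(x,u)\ge c\,\omega_i(r/8)\qquad\text{if }x\in U_i(r/8)\text{ and }u\in\{a_i,b_i\}.\tag{10}$$
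Let $x=(z,y)$ and $u=a_i$, the other case being symmetric. Consider the points $(z',y')$ with $z'\in D_i$, $|z'-z|\le r/(4K)$ and $y'-y\in[r/2,3r/4]$. They fill a fixed fraction of $B(x,r)$ and lie between $r/8$ and $9r/8$ above $\Sigma_i$. The advantage of $a_i$ there is at least $\omega_i(r/8)$, which proves (10).

Let $v=\kappa\varepsilon$ and $r=\Lambda v$, with a constant $\Lambda\ge8$ fixed below. If $r>1/(2K)$, the theorem follows from $R\le C$. Otherwise, an input with positive advantage is applied only in some $U_i(\varepsilon)$, and there
$$A(x_k,u_k)\le\kappa\,\omega_i(\varepsilon)\le\frac{8\kappa\varepsilon}{r}\,\omega_i(r/8)\le\frac C\Lambda\,\bar A_r(x_k,u_k).$$
With $\eta=C/\Lambda$, inequality (4) becomes
$$S_{m'}-S_m\le\eta\min\{S_{m'}+Z_m,\;S_{m'}-S_m+\gamma^mr\}.$$
Fix $\Lambda$ so large that $1-\eta\ge\max\{1/2,e^{-\lambda}\}$. Apply this inequality between consecutive indices $m_j=j\lceil1/h\rceil$, which are between one and two time units apart.

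The first bound and (8) give
$$\mathbb ES_{m_{j+1}}\le e^\lambda\,\mathbb ES_{m_j}+Cv^pe^{p\lambda m_jh},$$
hence $\mathbb ES_{m_j}\le Cv^pe^{p\lambda m_jh}$. The second gives $S_{m_{j+1}}-S_{m_j}\le Cv\gamma^{m_j}$. Together they yield the bound on $R_T$ and (9), and we choose $T$ as before. □

**Proof of Corollary 6.** Along the optimal loop $S_m=0$. Apply (10) with $r=8d$, using that the tubes are disjoint. Sum the first bound in (4) over the windows that start before time $T$, and use (8). □

**Proof of Proposition 7.** Since $1/h$ is an integer, moving toward the nearest even integer minimises every stage cost at once and is optimal.

*Slopes.* Let $0\le d\le h$. From $y=d$ the two inputs lead to $d\pm h$, and both optimal continuations return to $d$. The wrong input therefore costs
$$\gamma h[(d+h)^2-(d-h)^2]=4\gamma h^2d .$$
From $y=1-d$ it costs $\gamma[V(1-h+d)-V(1-h-d)]$, by symmetry about $1$. For almost every $y\in[1/2,1]$ we have $V'(y)=2\sum_k\gamma^khy_k$ along the optimal trajectory. Here $y_k\ge1/4$ for $kh\le1/4$, and $-h\le y_k\le1$ always. So $V'\asymp1$ for small $h$, and this cost is $\asymp d$. Integrating over the error intervals gives $L$.

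*Closed loop.* Fix $z$. Only trajectories that start in the error interval at $\Sigma_2$ visit it, and they err there once. They contribute $\asymp e_2^2$.

At $\Sigma_1$ assume $e_1>0$, by symmetry. Within time $2$, every trajectory reaches a two-cycle $\{d,d+h\}$ with $d\equiv y_0\pmod h$, so $d$ is uniform on $(e_1-h,e_1)$. It errs at $\Sigma_1$ only if $d>0$, and then at every second step, for a discounted total $\asymp hd$. The mean is $\asymp e_1^2$. Integrate over $z$. □

## B The Extremal Systems

This appendix proves Theorem 5. Constants here depend only on $\rho,\lambda,p$, and $h\le h_0\le1/2$.

**Systems.** Fix smooth functions $\varphi_j:\mathbb R\to[0,1]$, positive in the interior of their supports, as follows.

| | support | equal to 1 on |
|---|---|---|
| $\varphi_1$ | $[-1,4]$ | $[0,3]$ |
| $\varphi_2$ | $[-1,13]$ | $[0,12]$ |
| $\varphi_3$ | $[0,8]$ | $[6,7]$ |
| $\varphi_4$ | $[9,12]$ | $[10,11]$ |

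The state is $(\tau,\zeta,y)$, and $\nu$ is uniform on $[0,1]^3$. Given $v\in(0,1]$ and a constant $s_0\ge6$ fixed below, put
$$s=s_0+\frac{p-1}{\rho+p\lambda}\log\frac1v,\qquad t=\tau-s,\qquad Y=e^{\lambda t}y .$$
Then $ve^{-\rho s}=e^{-\rho s_0}v^\alpha$.

The inputs form a uniform grid from $-1$ to $1$ whose spacing $\Delta u$ satisfies $\delta:=h\Delta u\le4v$. Two levels suffice when $h\le2v$. The dynamics and the cost are
$$\Phi_u(\tau,\zeta,y)=\big(\tau+h,\ \zeta+h\varphi_2(t)u,\ e^{-\lambda h}y+h\varphi_1(\tau)u\big),\qquad\ell=\chi(\zeta,y)\,(|y|^p+G).$$
Here $\chi$ is a smooth compactly supported cutoff equal to $1$ on $[-30,30]^2$. No trajectory from $|\zeta|,|y|\le10$ leaves that square, so $\chi=1$ in every comparison below. The two parts of the theorem use
$$\text{(i)}\quad v=\varepsilon/h,\qquad G=\big(\varphi_3(t)-\theta_0\varphi_4(t)\big)(v\zeta^2-2Y\zeta),$$
$$\text{(ii)}\quad v=\varepsilon/2,\qquad G=\varphi_4(t)\,\zeta\,(Y-v),$$
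with a constant $\theta_0\in(0,1]$ fixed below.

**The assumptions hold.** The $k$-step map adds $kh$ to $\tau$ and multiplies $y$ by $e^{-\lambda kh}$. It also adds to $\zeta$ and $y$ functions of the initial $\tau$. Their first two derivatives are bounded uniformly in $k$, $s$ and the inputs, because $\varphi_1$ and $\varphi_2$ have compact support. Its inverse is therefore $Ce^{\lambda kh}$-Lipschitz. The one-step bounds in (A1) are immediate.

The cost $\ell$ is bounded and has a bounded $(p-1)$-Hölder gradient, uniformly in $v$. So the cost of every input sequence is $C$-regular, and so is $V$. This gives (A1)–(A3) with $K$ independent of $h$ and $\varepsilon$.

**Every optimal trajectory arrives with $|Y|\le v/2$.** Let $k_1$ be the first step with $\tau\ge4$. Earlier inputs act only on $y$ and later ones only on $\zeta$. From $k_1$ on, $Y$ is constant. Define
$$\underline y_0=|y_0|,\qquad\underline y_{k+1}=\big(e^{-\lambda h}\underline y_k-h\varphi_1(\tau_k)\big)_+ .$$
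Every trajectory has $|y_k|\ge\underline y_k$, and $\underline y_{k_1}=0$. By induction, the inputs that greedily minimise the next $|y|$ produce a trajectory with $|\tilde y_k|\le\max\{\underline y_k,\delta\}$.

Take an optimal trajectory, put $\bar y=|y_{k_1}|$, and replace its first $k_1$ inputs by the greedy ones. The term $|y|^p$ changes the total cost by at most $C\delta^p-c\bar y^p$. The term $G$ changes it by at most $Ce^{-(\rho+\lambda)s}(\bar y+\delta)$. The total change is nonnegative, so
$$\bar y\le C\big(\delta+e^{-(\rho+\lambda)s/(p-1)}\big).$$
Since $|Y|\le Ce^{-\lambda s}\bar y$,
$$|Y|\le C\big(ve^{-\lambda s}+e^{-(\rho+p\lambda)s/(p-1)}\big)\le v/2$$
once $s_0$ is large enough. At the first step with $t\ge0$ we also have $|\zeta|\le3$.

**Proof of Theorem 5(ii).** From a state with $0\le t\le1$, $|\zeta|\le5$ and $|y|\le2$, the total cost is affine in the inputs. Hence
$$A(x,u)=h\Gamma(t)\big(|Y-v|+u(Y-v)\big),\qquad\Gamma(t)=\sum_{k\ge1}\gamma^kh\,\varphi_4(t+kh)\asymp1 .$$
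The surface $y=ve^{-\lambda t}$ over $\{0\le t\le1,\ |\zeta|\le5\}$ thus satisfies (A4), with input $+1$ below, input $-1$ above, $\omega(d)=chd$ and $\kappa\le C$.

Move it to $y=-ve^{-\lambda t}$, which is an $\varepsilon$-displacement. The loop is optimal until $t\ge0$, so it arrives with $|Y|\le v/2$. It then applies $-1$ for at least $1/(2h)$ steps, each with advantage at least $chv$. Therefore $R\ge cve^{-\rho s}\ge c\varepsilon^\alpha$. □

**Proof of Theorem 5(i).** Count steps from the first one with $t\ge0$, and put $\xi=\zeta-Y/v$. Then $|\xi_0|\le4$, and $\xi_{k+1}=\xi_k+hu_k$ while $t_k\le12$. Up to terms independent of the inputs, the remaining cost is
$$v\sum_k\gamma^kh\,\big(\varphi_3(t_k)-\theta_0\varphi_4(t_k)\big)\,\xi_k^2.\tag{11}$$
It first rewards staying at $\xi=0$ and later rewards leaving. We take $\operatorname{sign}0=1$.

*The optimal loop reaches $|\xi|\le h$ before $t=8$.* Suppose not. By symmetry we may assume $\xi_k>h$ whenever $t_k<8$.

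Let $k\ge1$ and $t_k<8$, and suppose $u_{k-1}>-1$ and $u_k<1$. Lowering $u_{k-1}$ and raising $u_k$ by one level changes only $\xi_k$. It strictly reduces $|\xi_k|$, because the change is at most $2h$. This contradicts optimality. So once an input exceeds $-1$, all later inputs with $t_k<8$ equal $1$.

Since $\xi_0\le4$ and $\xi$ stays positive, some input with $kh<4$ exceeds $-1$. Hence $\xi_k\ge1$ for $t_k\in[6,7]$.

Compare with the inputs $-\operatorname{sign}\xi$. They give $|\tilde\xi_k|\le\max\{\xi_0-kh,h\}\le\xi_k$ for $t_k<8$, and $|\tilde\xi_k|\le h$ for $t_k\in[6,7]$. They save at least $cv$ in the $\varphi_3$ term of (11) and lose at most $C\theta_0v$ in the $\varphi_4$ term. For a small constant $\theta_0$, this contradicts optimality.

*A policy of resolution $\varepsilon$ keeps it there.* Let
$$\mathcal B=\{0\le t\le12,\ |Y|\le v,\ |\xi|\le h\}.$$
For $x\in\mathcal B$, obtain $x'$ by replacing $y$ with $v\zeta e^{-\lambda t}$. Then $|x'-x|\le v|\xi|\le\varepsilon$, and $\xi=0$ at $x'$. From $x'$, the cost (11) is unchanged when all inputs change sign. So there is a level $\bar u(t)\ge0$ such that both $\pm\bar u(t)$ are optimal at $x'$.

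Define $\pi=-\bar u(t)\operatorname{sign}\xi$ on $\mathcal B$ and $\pi=\pi^*$ elsewhere. This policy has resolution $\varepsilon$. Its loop is optimal until it enters $\mathcal B$, which happens before $t=8$. It then keeps $|\xi|\le h$ through $t=12$, so its cost (11) from entry on is at least $-Cvh^2$.

From the same entry state one could keep $|\xi|\le h$ until $t\ge8$ and then apply $+1$. This gives $\xi\ge1$ for $t\in[10,11]$ and a cost at most $Cvh^2-c\theta_0v$. For small $h_0$, the policy $\pi$ therefore loses at least $cv$ from entry on, for every initial state. Discounting to time zero gives
$$R\ge cve^{-\rho s}\ge c(\varepsilon/h)^\alpha .\qquad\square$$
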